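# The Price of Stability of Metric Hedonic Games on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

In a metric hedonic game on the line, $n$ agents with real values form at most $k$ coalitions. An agent pays its average distance to the other members of its coalition, its maximum distance to them, or the fraction of them beyond a cutoff. Being alone is either free (HIS) or infinitely costly (UIS). De la Haye, Lenzner, Soheil and Wunderlich showed that under jump stability the price of stability of all six variants is larger than 1. We bound it from both sides.

For the average cost it is $2^{\Theta(k)}$ under HIS, for all $k\le n$. Thus even the best equilibrium can be worse than the optimum by a factor exponential in the number of agents. Under UIS it is $2^{\Theta(\min\{k,\log n\})}$, and hence at most polynomial in $n$. For the maximum cost and $n\ge4$, it is $n/2$ under HIS and $n$ under UIS, up to an additive $1/2$. For the cutoff cost it is $\Theta(\log n)$ under HIS, and between $\Omega(\log n)$ and $O(k\log n)$ under UIS. All bounds refer to the worst instance with at most $n$ agents and at most $k\ge 2$ coalitions.

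## 1 Introduction

Picture a language school with a fixed number of teachers. Every student has a placement score and would like classmates with similar scores. The school proposes a division into classes, but students may switch afterwards. It should therefore propose a division in which nobody wants to switch. How much quality does this requirement cost?

The question concerns the price of stability [3] of a hedonic game [5, 7]. We study it in the model of de la Haye, Lenzner, Soheil and Wunderlich [6], who consider three cost functions:

- **Average:** the mean distance to one's companions,
- **Maximum:** the distance to the farthest companion,
- **Cutoff:** the fraction of companions farther away than a threshold $\lambda$.

They show that the worst equilibrium can be arbitrarily bad in almost every variant. For the best jump equilibrium, they give small instances in which it is not optimal, and they point out the gap between these two findings. We show that the answer depends strongly on the cost function.

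**Example 1.1.** Take the coalitions $\{15,21,29,40\}$ and $\{55,61\}$ with the Average cost. The agent at $40$ pays $55/3$ and would pay $18$ in the second coalition, so it jumps. It would still jump if its distances $15$ and $21$ to that coalition were stretched by any factor below $55/54$. So crowding can be passed on to a region where distances are slightly larger. Lemma 3.2 repeats this effect linearly many times and shows that no equilibrium escapes it. ◁

### 1.1 Model

**Agents and Coalition Structures.** An instance consists of agents $1,\dots,n$ with values $v_1\le\dots\le v_n$ and a number $2\le k\le n$. A *coalition structure* divides the agents into $k$ coalitions, some of which may be empty. When we count coalitions, we count the non-empty ones. We call a structure *sorted* if each coalition is an interval of consecutive agents. The other members of an agent's coalition are its *companions*.

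**Cost Functions.** Let $d(x,y)=|v_x-v_y|$. Given $\lambda>0$, two agents are *friends* if their distance is at most $\lambda$, and *enemies* otherwise. For $C\setminus\{x\}\ne\emptyset$, the value $\operatorname{cost}(x,C)$ is

- the average of $d(x,y)$ over $y\in C\setminus\{x\}$ (Avg),
- the maximum of these distances (Max), or
- the fraction of $C\setminus\{x\}$ that are enemies of $x$ (Cutoff).

An agent without companions pays $0$ if agents are *happy in isolation* (HIS), and $\infty$ if they are *unhappy in isolation* (UIS).

**Stability Concept.** A structure is a *jump equilibrium*, or simply an equilibrium, if no agent can strictly lower its cost by moving to another, possibly empty, coalition. We name the six variants as in [6], for example Avg-Jump-HIS.

**Quality of Equilibria.** The social cost $\operatorname{SC}$ of a coalition or structure is the sum of its agents' costs, and $\operatorname{OPT}$ is the least social cost of a structure. We write $\operatorname{PoS}(n,k)$ for the supremum of
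$$\min_{\mathcal C\text{ equilibrium}}\operatorname{SC}(\mathcal C)/\operatorname{OPT}$$
over all instances with at most $n$ agents and coalition bound at most $k$. If $\operatorname{OPT}=0$, an optimum is stable and we read the ratio as $1$. We therefore assume $\operatorname{OPT}>0$. The $n$-th harmonic number is denoted by $H_n$.

### 1.2 Related Work

The closest work is [6]. Its Theorem 4.6 states that the price of stability exceeds $1$ for all jump variants. It also states that the price is $1$ for swap stability and for Cutoff instances covered by $k$ intervals of length $\lambda$. We are not aware of a stronger lower bound for any of the six jump variants. The authors of [6] further conjecture that Avg optima are sorted. We neither use nor prove this conjecture.

Milchtaich and Winter [11] proved that Avg-Jump-HIS games have sorted equilibria, by shifting the borders between coalitions in one direction. The argument is extended to the other two cost functions in [6]. Our Lemmas 2.1 and 2.2 adapt this argument, and we include their proofs for completeness.

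Avg-Jump-HIS equilibria with $k$ non-empty coalitions are the *individual preference (IP) stable* clusterings of Ahmadi et al. [2]. Approximate IP stability in general metrics is studied by Aamand et al. [1] and by Mosenzon and Vakilian [13]. Aamand et al. combine approximate stability with a $k$-center guarantee and ask about objectives such as $k$-median.

Bilò et al. [4] study the same cost functions in Schelling games on graphs. For the maximum cost under HIS, they obtain a price of stability of $\Theta(n)$ on general graphs. Our upper bound for Max-Jump-HIS is a direct use of their lexicographic potential, which also appears in [6]. Modified fractional hedonic games [12] and hedonic clustering games [8] are related as well, but they have different objectives.

### 1.3 Our Contribution

We replace the bound "larger than 1" of [6] by the bounds in Table 1. The lower bounds hold for all equilibria, including unsorted ones.

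| $\operatorname{PoS}(n,k)$ | Average | Maximum ($n\ge4$) | Cutoff |
|---|---|---|---|
| Known from [6] | $>1$ | $>1$ | $>1$ |
| Jump-HIS | $2^{\Theta(k)}$ | in $[\frac{n-1}2,\frac n2]$ | $\Theta(\log n)$ |
| Jump-UIS | $2^{\Theta(\min\{k,\log n\})}$ | in $[n-\frac12,n]$ | $\Omega(\log n)$, $O(k\log n)$ |

*Table 1: Result overview for $2\le k\le n$.*

Our main result is the exponential bound for Avg-Jump-HIS, which needs only $2k+1$ agents. The Avg social cost is within a factor $2$ of the $k$-median cost. Hence the result also shows that *exact* IP stability on the line costs a factor $2^{\Theta(k)}$ in the $k$-median objective in the worst case.

Two gaps remain. Our bounds for Avg match only up to constant factors in the exponent, and those for Cutoff-Jump-UIS match only for bounded $k$.

Section 2 develops tools for constructing equilibria, and Section 3 proves the bounds. The appendix contains all deferred proofs.

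## 2 Jump Stability

In this section, and for all intermediate structures in later proofs, singletons are charged $0$. This is harmless under UIS, because the optimum and the equilibria we construct have no singletons.

### 2.1 Equilibrium Existence

In a sorted structure, a *right move* is an improving jump of the last agent of a coalition to the next coalition. *Left moves* are symmetric, and both kinds are *border moves*. Singletons never make one. So border moves preserve sortedness and the number of coalitions. The next two lemmas are proved in Appendix A.

**Lemma 2.1** (after [11, 6])**.** *For Avg or Cutoff, consider a sorted structure without border moves. It is an equilibrium under HIS if it has exactly $k$ coalitions, and under UIS if it has no singleton.*

**Lemma 2.2** (after [11, 6])**.** *For Avg, from every sorted structure some finite sequence of border moves leads to a structure without border moves.*

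Cutoff games have improving cycles [6, Theorem 3.3], so they have no potential function. However, border moves have one, and it is close enough to the social cost for the potential method of [3]. Put $\omega_1=H_n$ and $\omega_h=\ln\frac h{h-1}$ for $h\ge2$. For a sorted structure, define
$$\Phi=\sum_{\substack{x<y\text{ enemies}\\\text{in the same coalition}}}\omega_{y-x}.$$
Here $y-x$ is the difference of the indices, not of the values.

**Lemma 2.3.** *For Cutoff, every border move strictly decreases $\Phi$. Moreover, every sorted structure satisfies $\operatorname{SC}/2\le\Phi\le3H_n\operatorname{SC}$.*

*Proof.* Let $x$ be at one end of its coalition, with $m\ge1$ companions of which $f$ are friends. The friends are the $f$ nearest companions, so the pairs containing $x$ contribute $\sum_{h=f+1}^m\omega_h$. If $f\ge1$, this equals
$$\ln(m/f)=-\ln(1-\text{cost of }x)<H_n.$$
If $f=0$, the cost is $1$ and the contribution is at least $H_n$. Hence a border move strictly lowers the mover's contribution. It affects no other pair.

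Now take a coalition with $m\ge2$ members and $E$ enemy pairs. Its social cost is $2E/(m-1)$. The lower bound on $\Phi$ follows from $\omega_h\ge1/h\ge1/(m-1)$.

For the upper bound, let $N_h$ count its enemy pairs of the form $(x,x+h)$. Each such pair yields $m-h$ enemy pairs in the coalition, namely $(x,y)$ for $y\ge x+h$ and $(x',x+h)$ for $x'<x$. For fixed $h$, every enemy pair is produced at most twice. Thus $N_h\le2E/(m-h)$. Since $\omega_h\le1/(h-1)$ for $h\ge2$,
$$\sum_hN_h\omega_h\le\frac{2E}{m-1}H_n+\sum_{h=2}^{m-1}\frac{2E}{(m-h)(h-1)}=\frac{2E}{m-1}\,(H_n+2H_{m-2}).\qquad\square$$

### 2.2 Properties of Optima

The Avg social cost is close to the $k$-median cost.

**Observation 2.4.** *For Avg, every coalition $C$ and every real $c$ satisfy $\operatorname{SC}(C)\le2\sum_{y\in C}|v_y-c|$. Conversely, some $x\in C$ has $\sum_{y\in C}d(x,y)\le\operatorname{SC}(C)$.*

The first part is the triangle inequality. For the second part, take a member of least cost.

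Cutoff optima may be unsorted [6, Lemma 3.9], while Lemma 2.3 needs a sorted starting point. Sorting turns out to lose only a constant factor. The *median* of a coalition of size $m$ is its $\lceil m/2\rceil$-th agent. An agent is *far* if it is an enemy of the median of its own coalition.

**Lemma 2.5.** *For Cutoff and every structure $\mathcal C$, there is a sorted structure with the same number of coalitions and social cost at most $5\operatorname{SC}(\mathcal C)$. If $\operatorname{SC}(\mathcal C)<1/2$, then $\mathcal C$ has no far agent and the factor $5$ can be replaced by $1$.*

The proof in Appendix A redistributes the agents between consecutive medians.

## 3 Quality of Equilibria

Theorem 3.1 collects our results. Its proof is split into Lemmas 3.2–3.8.

**Theorem 3.1.** *Let $2\le k\le n$. All hidden constants are absolute.*

1. *For Avg-Jump-HIS,*
$$\Omega\big((55/54)^{k/8}\big)\le\operatorname{PoS}(n,k)\le57^k.$$
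2. *For Avg-Jump-UIS,*
$$\Omega\big((5/3)^{\min\{k,\,(\log_{10}n)/6\}}\big)\le\operatorname{PoS}(n,k)\le\min\{57^k,\,10n^2\sqrt k\}.$$
3. *For both Avg variants, $\sup_n\operatorname{PoS}(n,k)\ge2^{k-1}$.*
4. *For Max and $n\ge4$, $\operatorname{PoS}(n,k)$ lies in $[\frac{n-1}2,\frac n2]$ under HIS and in $[n-\frac12,n]$ under UIS.*
5. *For Cutoff with any $\lambda>0$, $\operatorname{PoS}(n,k)\ge(\frac14-o(1))\ln n$ in both variants. It is at most $30H_n$ under HIS and at most $(12k+18)H_n$ under UIS.*

### 3.1 Price of Stability for Average

We begin with the construction announced in Example 1.1.

**Lemma 3.2.** *For every $m\ge1$ there is an Avg-Jump-HIS instance with $4m+1$ agents and $2m$ coalitions in which every equilibrium costs $\Omega\big((55/54)^{m/2}\big)\cdot\operatorname{OPT}$.*

*Proof.* Let $\rho=55/54$ and $(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(15,6,8,11)$. Number the agents $0,\dots,4m$. For $0\le j<m$ and $1\le t\le4$, agent $i=4j+t$ lies in *block* $j$ and has *type* $t$. Set
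$$v_0=0,\qquad v_i-v_{i-1}=\gamma_t\,\rho^j\,\theta^i,$$
where $\theta<1$ is close to $1$.

For an agent $r\ge1$ of type $1,2,3,4$, let $a(r)$ be its average distance to its $1,2,2,3$ immediate predecessors, respectively. If $r<4m$, let $b(r)$ be its average distance to its $3,2,1,2$ immediate successors, respectively. For $\theta=1$, in units of $\rho^j$, we have:

| type | distances to predecessors | distances to successors | $a(r)=b(r)$ |
|---|---|---|---|
| 1 | $15$ | $6,14,25$ | $15$ |
| 2 | $6,21$ | $8,19$ | $27/2$ |
| 3 | $8,14$ | $11$ | $11$ |
| 4 | $11,19,25$ | $15\rho,21\rho$ | $55/3$ |

Passing to $\theta<1$ multiplies $a(r)$ by at least $\theta^r$ and $b(r)$ by at most $\theta^{r+1}$. Hence
$$a(r)>b(r)\qquad\text{for }1\le r<4m.\tag{1}$$
Below we use finitely many further strict inequalities, which we verify for $\theta=1$ in the same units. We fix $\theta<1$ so close to $1$ that they all persist and $\theta^{4m}\ge1/2$.

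Call a coalition *short* if it is a singleton, or if it lies in one block and its set of types is one of
$$\{1,2\},\quad\{2,3\},\quad\{3,4\},\quad\{2,3,4\},\quad\{1,3,4\}.$$
All other non-empty coalitions are *long*.

*The last agent $r$ of a long coalition pays at least $a(r)$.* This is immediate if $r$ has at least as many companions as there are predecessors in the definition of $a(r)$. The remaining cases are as follows.

- With type 2 and one companion, $r$ pays at least $21>27/2$.
- With type 3 and one companion, it pays at least $14>11$.
- With type 4 and one companion, it pays at least $19>55/3$.
- With type 4 and two companions, it pays at least $\min\{19+25,\,11+40\}/2>55/3$.

*In every equilibrium, agent $4m$ is in a long coalition.* If all coalitions were short, agent $0$ would be alone and every block would need two coalitions. That makes $2m+1$ coalitions, so a long one exists. Let $r$ be the largest agent in a long coalition, and suppose $r<4m$. All later agents are in short coalitions. Let $D$ be the coalition of $r+1$, so $r\notin D$.

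If $D$ does not have the types $\{1,3,4\}$, it is an interval starting at $r+1$. By the list of short coalitions, it is an initial part of the successors that define $b(r)$. By (1), $\operatorname{cost}(r,D)\le b(r)<a(r)$, so $r$ has an improving jump.

If $D$ has the types $\{1,3,4\}$, then $r+1$ has type 3 or type 1. In the first case, $r$ has type 2 and would pay $(6+8+19)/3=11<27/2$ in $D$. In the second case, agent $r+2$ is in a short coalition and hence alone. Then $r+1$ lowers its cost from $39/2$ to $6$ by joining it. Every case contradicts stability, so $r=4m$.

Consequently, every equilibrium costs at least $v_{4m}-v_{4m-1}\ge5\rho^{m-1}$. On the other hand, the coalition $\{0,\dots,2m+1\}$ together with $2m-1$ singletons is feasible. Summing geometric series gives $v_i=O(\rho^{i/4})$ and, with Observation 2.4,
$$\operatorname{OPT}\le2\sum_{i\le2m+1}v_i=O(\rho^{m/2}).\qquad\square$$

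For $k\ge5$, the choice $m=\lfloor(k-1)/4\rfloor$ gives the lower bound in Theorem 3.1(1). For smaller $k$ that bound is trivial.

With many more agents, a second construction gives a larger base and also works under UIS. It places geometrically shrinking groups at geometrically growing values. The proofs of the next three lemmas are in Appendix B.

**Lemma 3.3.** *For Avg under HIS or UIS and every $k\ge2$,*
$$\operatorname{PoS}(10^{6k},k)\ge\tfrac13(5/3)^{k-1}\qquad\text{and}\qquad\sup_n\operatorname{PoS}(n,k)\ge2^{k-1}.$$

Since $\operatorname{PoS}(n,k)$ is monotone in both arguments, this yields the lower bounds in parts (2) and (3).

For the upper bound, we merge groups of agents until the remaining groups are well separated. Between neighboring groups we then find a set of agents that border moves can never bring into one coalition.

**Lemma 3.4.** *Every Avg instance, under HIS or UIS, has a sorted equilibrium of cost at most $57^k\operatorname{OPT}$.*

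Under UIS, every agent has another agent nearby. This rules out exponential growth in $n$.

**Lemma 3.5.** *Every Avg-Jump-UIS instance has a sorted equilibrium of cost at most $10n^2\sqrt k\operatorname{OPT}$.*

### 3.2 Price of Stability for Maximum

**Lemma 3.6.** *For Max and $n\ge4$, $\operatorname{PoS}(n,k)$ lies in $[\frac{n-1}2,\frac n2]$ under HIS and in $[n-\frac12,n]$ under UIS.*

*Proof.* For the lower bounds, allow two coalitions. Place $n-2$ agents at $0$, one agent at $1$, and an agent $z$ at $2+\varepsilon$. Grouping the last two shows $\operatorname{OPT}\le2+2\varepsilon$.

A companion of $z$ pays at least $1+\varepsilon$. It would pay at most $1$ in the other coalition, if that one is non-empty. So an equilibrium either isolates $z$ and costs $n-1$, or is the grand coalition and costs at least $2n-1$. Under UIS only the second case is possible. Now let $\varepsilon\to0$.

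For the upper bounds, let $\delta$ be the largest diameter of a coalition in a fixed optimum. Then $\operatorname{OPT}\ge2\delta$. Under HIS, an improving jump can raise only the costs of the mover's new companions, and only up to the mover's new cost. So the non-increasingly sorted cost vector decreases lexicographically [4, 6]. Improving jumps therefore terminate and never raise the largest cost. Starting from the optimum, they reach an equilibrium of cost at most $n\delta\le\frac n2\operatorname{OPT}$.

Under UIS, take a partition into the least possible number $\kappa\le k$ of coalitions of diameter at most $2\delta$. Run the HIS dynamics with coalition bound $\kappa$. In the resulting structure, all diameters are still at most $2\delta$.

Suppose it has a singleton $\{x\}$, and let $y$ be a companion of $x$ in the optimum. Since $y$ could join $x$, it pays at most $\delta$. So $x$ and all members of $y$'s coalition are within $\delta$ of $y$. Adding $x$ to that coalition contradicts the minimality of $\kappa$. Hence there is no singleton, and we have a UIS equilibrium of cost at most $2n\delta\le n\operatorname{OPT}$. $\square$

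### 3.3 Price of Stability for Cutoff

**Lemma 3.7.** *For Cutoff under HIS or UIS, $\operatorname{PoS}(n,2)\ge(\frac14-o(1))\ln n$.*

*Proof.* Let $m=\lfloor(n-2)/4\rfloor\ge1$. By scaling, we may take $\lambda=\ln(m+1)$. For $1\le i\le m$, place an agent $a_i$ at $\ln i$ and an agent $b_i$ at $2\lambda-\ln i$. Add $2m+1$ *central* agents at $\lambda$ and an agent $z$ at $4\lambda$.

Agent $z$ is everyone's enemy. The only other enemy pairs are $\{a_i,b_j\}$ with $ij\le m$. Separating $\{b_1,\dots,b_m,z\}$ from the rest shows $\operatorname{OPT}\le2$.

Consider an equilibrium $\{X,Y\}$ with $z\in Y$ and $X\neq\emptyset$. The central agents are in $X$, because they pay $0$ there and a positive amount in $Y$. Suppose $z$ has $h\ge1$ companions. One of them is some $a_i$ or $b_i$ with $i\ge h/2$. It pays at least $1/h$, while in $X$ it would pay at most
$$\frac{m/i}{2m+1}<\frac1h.$$
This is a contradiction. So in every equilibrium, whether or not $X$ is empty, all agents other than $z$ share a coalition. The social cost is at least
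$$\frac2{4m+1}\sum_{i=1}^m\Big\lfloor\frac mi\Big\rfloor\ge\frac{2m(H_m-1)}{4m+1}.\qquad\square$$

**Lemma 3.8.** *Every Cutoff instance has a sorted equilibrium of cost at most $30H_n\operatorname{OPT}$ under HIS, and at most $(12k+18)H_n\operatorname{OPT}$ under UIS.*

*Proof for HIS.* By Lemmas 2.5 and 2.3, some sorted structure has $\Phi\le15H_n\operatorname{OPT}$. Split its intervals until there are exactly $k$, which does not raise $\Phi$. Then make border moves until none is left. By Lemmas 2.3 and 2.1, this ends in an equilibrium with $\operatorname{SC}\le2\Phi\le30H_n\operatorname{OPT}$. $\square$

Under UIS we must also get rid of singletons. This is done in Appendix B.

## Conclusion

The three cost functions look alike with respect to equilibrium existence, but their best equilibria differ widely. Under HIS, the worst-case loss is logarithmic in $n$ for Cutoff, linear for Maximum, and exponential for Average. For Average, making isolation infinitely costly reduces the loss from exponential to polynomial.

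Several questions remain open. For Average with unrestricted $n$, the base of the exponential in $k$ lies between $2$ and $57$. For Avg-Jump-UIS with unrestricted $k$, we do not know the degree of the polynomial in $n$. For Cutoff-Jump-UIS, we do not know whether the factor $k$ can be removed.

## A Omitted Details from Section 2

**Proof of Lemma 2.1.** Under the stated assumptions, an improving jump must take some agent $x$ from a coalition $C$ with $|C|\ge2$ to a non-empty coalition $D$. By symmetry, let $D$ lie to the right of $C$. Let $r$ be the last agent of $C$.

For Avg, we have $\operatorname{cost}(x,D)=\operatorname{cost}(r,D)+d(x,r)$. The triangle inequality gives $\operatorname{cost}(x,C)\le\operatorname{cost}(r,C)+d(x,r)$.

For Cutoff, $x$ must have a friend in $D$. So all its enemies in $C$ precede it and are enemies of $r$ too. Also, every enemy of $r$ in $D$ is an enemy of $x$.

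In both cases, $r$ gains by joining $D$. The coalition directly after $C$ costs $r$ no more than $D$ does. So there is a right move. $\square$

**Proof of Lemma 2.2.** Make right moves as long as possible, and then left moves as long as possible. Each phase shifts borders in one direction only, so both end. It remains to check that a left move does not create a right move.

Let $x$ move from $C_i$ to $C_{i-1}$. Only three possible right moves are affected.

- Agent $x$ does not want to undo a strict improvement.
- The last agent of $C_i$ loses its farthest companion, so its cost does not rise. Its target is unchanged.
- For the last agent of $C_{i-2}$, the target gains a farthest member and does not become cheaper. Its own cost is unchanged. $\square$

**Proof of Lemma 2.5.** Write $E(C)$ for the number of enemy pairs in $C$. Then $\operatorname{SC}(C)=2E(C)/(|C|-1)$ for $|C|\ge2$. We use two facts.

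(a) Adding an agent to a coalition raises its social cost by at most $2$. This follows directly from the formula.

(b) Deleting the first or last member does not raise the social cost. This is clear for $|C|=2$. Let $m=|C|\ge3$, and let the last member have $e$ enemies in $C$. Every member has at most $e$ enemies preceding it in $C$, and the first has none. So $E(C)\le(m-1)e$, which is equivalent to $\frac{E(C)-e}{m-2}\le\frac{E(C)}{m-1}$. The first member is symmetric.

Let the coalitions $C_1,\dots,C_\kappa$ of $\mathcal C$ have the median agents $\mu_1<\dots<\mu_\kappa$, and put $\mu_0=0$ and $\mu_{\kappa+1}=n+1$. A far agent is an enemy of its median and of all members beyond it, so it pays at least $1/2$. Hence there are at most $2\operatorname{SC}(\mathcal C)$ far agents. Set them aside.

We divide the remaining agents into consecutive groups $T_1,\dots,T_\kappa$ with $\mu_i\in T_i$. Agents before $\mu_1$ go to $T_1$, and agents after $\mu_\kappa$ go to $T_\kappa$. For $1\le i<\kappa$, suppose that $\ell_i$ of the remaining agents strictly between $\mu_i$ and $\mu_{i+1}$ belong to $C_1\cup\dots\cup C_i$. Then the first $\ell_i$ remaining agents of this stretch go to $T_i$, and the others go to $T_{i+1}$.

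Let $S_i$ consist of the remaining members of $C_i$ strictly between $\mu_{i-1}$ and $\mu_{i+1}$. By construction, $|T_i|\ge|S_i|$. The set $S_i$ arises from $C_i$ by deleting a prefix and a suffix, so $\operatorname{SC}(S_i)\le\operatorname{SC}(C_i)$ by (b). We claim that $E(T_i)\le E(S_i)$.

Let $\varphi$ map the $h$-th member of $T_i$ after $\mu_i$ to the $h$-th remaining agent of $C_1\cup\dots\cup C_i$ after $\mu_i$. Define $\varphi$ symmetrically before $\mu_i$, using $C_i\cup\dots\cup C_\kappa$. This map is injective, moves agents weakly away from $\mu_i$, and has its image strictly between $\mu_{i-1}$ and $\mu_{i+1}$.

For $y>\mu_i$, the agent $\varphi(y)$ is a friend of its own median, which is at or before $\mu_i$. So $y$ is a friend of $\mu_i$, and the same holds for $y<\mu_i$. Every enemy pair $x<y$ in $T_i$ therefore satisfies $x<\mu_i<y$. Hence $\varphi(x)$ and $\varphi(y)$ are enemies as well.

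If $\varphi(y)\in C_l$ with $l<i$, then $\mu_l<\varphi(x)$, and $\varphi(y)$ would be far. Thus $\varphi(y)\in S_i$, and likewise $\varphi(x)\in S_i$. This proves the claim, and so $\operatorname{SC}(T_i)\le\operatorname{SC}(C_i)$.

Finally, insert the far agents one at a time, each into the coalition of a neighbor in the current order. The structure stays sorted. By (a), its cost grows by at most $4\operatorname{SC}(\mathcal C)$. If $\operatorname{SC}(\mathcal C)<1/2$, there is nobody to insert. $\square$

## B Omitted Details from Section 3

**Proof of Lemma 3.3.** Fix $q\in(\frac12,\frac35]$ and an integer $s$ with $q+\dots+q^s>1$. Choose an integer $R$ so large that $\beta=qR$ satisfies
$$\beta>50\qquad\text{and}\qquad(1-2/\beta)(q+\dots+q^s)>1.\tag{2}$$
Let $L\ge1$ be an integer and $N=L+(k-1)s$. For $0\le i\le N$, *site* $i$ consists of $w_i=2R^{N-i}$ agents of value $\beta^i$. Note that $w_i\beta^i=w_0q^i$.

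Fix an equilibrium and put $f_C(z)=\frac1{|C|}\sum_{y\in C}|z-v_y|$. For $x\in C$ and every other non-empty coalition $D$,
$$f_C(v_x)\le\operatorname{cost}(x,C)\le f_D(v_x).$$
The first inequality is strict unless $f_C(v_x)=0$. If a site meets two coalitions, applying this in both directions shows that both lie inside the site. Merging such coalitions changes neither their function $f$ nor the social cost. So we may treat coalitions as sets of sites, where every site $l$ belongs to a coalition minimizing $f_C(\beta^l)$.

Call the lowest site of a coalition its *root*. If $C$ has root $i$ and $l\ge i$, then
$$\beta^l-f_C(\beta^l)=\frac{w_i}{|C|}\,\beta^i\Bigg(\sum_{h\in C,\,h\le l}q^{h-i}-\sum_{h\in C,\,h>l}(1-2\beta^{l-h})\,q^{h-i}\Bigg).\tag{3}$$
Here $|C|$ counts agents, so $\frac12\le w_i/|C|\le1$. For $l>i$, the bracket lies between $1-\frac{q^2}{1-q}\ge\frac1{10}$ and $\frac1{1-q}\le\frac52$. Therefore
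$$\tfrac1{20}\beta^i\le\beta^l-f_C(\beta^l)\le\tfrac52\beta^i\qquad\text{for }l>i.\tag{4}$$

Suppose one of the sites $1,\dots,L$ is a root. Start there, and step to a root among the next $s$ sites as long as there is one. There are at most $k-1$ roots besides site $0$, so we take at most $k-2$ steps. We reach a coalition $C$ with root $i\ge1$ such that $i+s\le N$ and none of $i+1,\dots,i+s$ is a root.

Each of these $s$ sites belongs to a coalition with root at most $i$. By (4) and $\beta>50$, that coalition is $C$. Now (3) with $l=i$ and (2) give $f_C(\beta^i)>\beta^i$. By (4), the coalition $D$ of site $0$ has $f_D(\beta^i)<\beta^i$. This is a contradiction.

Hence the sites $0,\dots,L$ share a coalition. We have $w_0/n\ge1-1/R\ge1-1/\beta$. Counting only the pairs between site $0$ and the sites $1,\dots,L$ gives
$$\operatorname{SC}\ge\frac{2w_0}n\sum_{h=1}^Lw_h(\beta^h-1)\ge2(1-1/\beta)^2\,w_0\,\frac{q(1-q^L)}{1-q}.$$

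For comparison, give each of the sites $0,\dots,k-2$ its own coalition and put all other sites together. This creates no singleton. Observation 2.4 with $c=\beta^{k-1}$ yields $\operatorname{OPT}\le2w_0q^k/(1-q)$. So the ratio is at least
$$(1-1/\beta)^2(1-q^L)\,q^{1-k}.$$
The choice $q=3/5$, $s=3$, $R=100$, $L=1$ satisfies (2), uses at most $10^{6k}$ agents, and gives the first claim. For the second claim, let $R,L\to\infty$ and then $q\downarrow1/2$. $\square$

**Proof of Lemma 3.4.** The first step makes every further merge expensive, in the spirit of the separation condition of Ostrovsky et al. [14].

*Step 1: separated groups.* Choose a center in each optimal coalition by the second part of Observation 2.4. Assign every agent to the nearest center value, breaking ties to the left. This partitions the agents into intervals $P_1,\dots,P_j$, where $j\le k$, with centers $c_1<\dots<c_j$ and
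$$\sum_i\sum_{y\in P_i}|v_y-c_i|\le M\tag{5}$$
for $M=\operatorname{OPT}$. Write $\Delta_i=c_{i+1}-c_i$.

While $\min\{|P_i|,|P_{i+1}|\}\Delta_i\le56M$ for some $i$, merge these two intervals, keep the center of the larger one, and replace $M$ by $57M$. This preserves (5). At the end, $\operatorname{OPT}\le M\le57^{k-j}\operatorname{OPT}$ and
$$\min\{|P_i|,|P_{i+1}|\}\,\Delta_i>56M\qquad\text{for }1\le i<j.\tag{6}$$

*Step 2: barriers.* For $1\le i<j$, let $t_i=\lceil6M/\Delta_i\rceil$. Then
$$M/t_i\le\Delta_i/6\qquad\text{and}\qquad(t_i-1)\Delta_i\le6M.$$
For $P\in\{P_i,P_{i+1}\}$, inequality (6) gives $t_i\le\lceil|P|/9\rceil$. Thus $t_i=1$ if $|P|=1$, and $t_i\le|P|/2$ otherwise.

The *barrier* $B_i$ consists of the last $t_i$ agents of $P_i$ and the first $t_i$ agents of $P_{i+1}$. Call a sorted structure *admissible* if no coalition contains a whole barrier. We show that border moves preserve admissibility.

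By symmetry, suppose that a right move of $p$ from $C$ to $D$ destroys admissibility. Then $p$ is the first agent of some $B_i$, and $D$ begins with the other $2t_i-1$ agents of $B_i$. The last $t_i$ agents of $P_i$ have values at least $v_p$. So (5) gives $v_p-c_i\le M/t_i\le\Delta_i/6$, and also
$$\sum_{y\in B_i\cap P_{i+1}}(v_y-v_p)\ge t_i\Delta_i-M.$$
Further members of $D$ can only raise the average distance from $p$. Hence
$$\operatorname{cost}(p,D)\ge\frac{t_i\Delta_i-M}{2t_i}\ge\frac5{12}\Delta_i.$$

If $|P_i|=1$, then $i>1$ because $p$ has a companion before it. In that case $C$ contains $B_{i-1}=\{p-1,p\}$, contrary to admissibility. So $|P_i|\ge2$.

Let $A$ be the longer of the two intervals $C\setminus\{p\}$ and $P_i\setminus B_i$, which both end at $p-1$. Then $|A|\ge|P_i|/2$ and $\operatorname{cost}(p,C)\le\operatorname{cost}(p,A)$. If $A$ extends beyond $P_i$, then $A=C\setminus\{p\}$ contains $B_{i-1}\cap P_i$. By admissibility, it then has at most $t_{i-1}-1$ agents outside $P_i$, all of them in $P_{i-1}$. In either case, (5) gives $\sum_{y\in A}(c_i-v_y)\le M+6M$. With (6),
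$$\operatorname{cost}(p,C)\le(v_p-c_i)+\frac{14M}{|P_i|}<\frac{\Delta_i}6+\frac{\Delta_i}4=\frac5{12}\Delta_i.$$
So the move is not improving, a contradiction.

*Step 3: admissible structures are cheap.* For a coalition $C$, take the smallest $i$ such that $C$ starts no later than $B_i$, or $i=j$ if there is none. By this choice and by admissibility, $C$ lies within $P_i$ extended by $t_{i-1}-1$ agents on the left and $t_i-1$ agents on the right. For $i=1$ or $i=j$, the corresponding extension is absent. Apply Observation 2.4 to $C$ with the center $c_i$. Summing over all coalitions gives
$$\operatorname{SC}\le2\Big(M+2\sum_{i<j}(t_i-1)\Delta_i\Big)\le2(12j-11)\,57^{k-j}\operatorname{OPT}\le57^k\operatorname{OPT}.$$

*Step 4: reaching an equilibrium.* Under HIS, split $P_1,\dots,P_j$ into exactly $k$ non-empty intervals. This structure is admissible. Lemmas 2.2 and 2.1 lead from it to an admissible equilibrium.

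Under UIS, every agent has a companion in the optimum, and hence an adjacent agent within distance $\operatorname{OPT}\le M$. If some $P_i$ were a singleton, (5) would give $\Delta_{i-1}\le2M$ or $\Delta_i\le2M$, contradicting (6). So all $|P_i|\ge2$, and the barriers are pairwise disjoint.

Apply Lemma 2.2 to $P_1,\dots,P_j$. The resulting structure has $j-1$ borders, and each of the $j-1$ barriers has a border inside it. So there are no other borders. An inner coalition therefore meets two disjoint barriers. If $j\ge2$, the first coalition meets $B_1$ and contains $P_1\setminus B_1\neq\emptyset$, and the last coalition is symmetric. If $j=1$, we have the grand coalition. Thus there is no singleton, and Lemma 2.1 applies. $\square$

**Proof of Lemma 3.5.** Put $\eta=\operatorname{OPT}$ and $F=25n^3\eta^2$. As above, every agent has another agent within distance $\eta$. For a coalition $C$ with mean value $\mu$, let $Q(C)=\sum_{y\in C}(v_y-\mu)^2$.

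Among all partitions into at most $k$ non-empty coalitions, take one minimizing $\sum_C(Q(C)+F)$. This is the penalized $k$-means objective of [10]. We use the standard formulas for merging clusters and transferring points [15, 9].

Let $C\neq D$ be coalitions with sizes $m,m'$ and means $\mu,\mu'$. Merging them would raise $\sum Q$ by $\frac{mm'}{m+m'}(\mu-\mu')^2\le\frac n4(\mu-\mu')^2$. This must be at least $F$, so $|\mu-\mu'|\ge10n\eta$.

Moving $s<m$ agents with mean $u$ from $C$ to $D$ would change $\sum Q$ by
$$\frac{sm'}{m'+s}(u-\mu')^2-\frac{sm}{m-s}(u-\mu)^2.$$
This is non-negative, and $\sqrt{m'/(m'+s)}\le1-\frac s{2n}$. Hence
$$\sqrt{\tfrac m{m-s}}\;|u-\mu|\le\big(1-\tfrac s{2n}\big)\,|u-\mu'|.\tag{7}$$

Fix $x\in C$ and let $b=|v_x-\mu'|$. We have $|v_x-\mu|\le(1-\frac1{2n})b$, by (7) if $m\ge2$ and trivially if $m=1$. It follows that $b\ge5n\eta$ and $b-|v_x-\mu|>2\eta$.

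So every agent is strictly closest to the mean of its own coalition, and the structure is sorted. Moreover, an agent $x'\neq x$ within $\eta$ of $x$ is also closer to $\mu$ than to any other mean. Thus $x'\in C$, and there is no singleton.

Now let $x$ be the first or last agent of $C$. If $m=2$, it pays at most $\eta\le b$. If $m\ge3$, apply (7) to $\{x,x'\}$. The mean $u$ of this pair is within $\eta/2$ of $v_x$, and $\frac m{m-1}\le\sqrt{\frac m{m-2}}$. Therefore
$$\operatorname{cost}(x,C)=\tfrac m{m-1}|v_x-\mu|\le\tfrac m{m-1}|u-\mu|+\eta\le\big(1-\tfrac1n\big)\big(b+\tfrac\eta2\big)+\eta\le b.$$
Since $\operatorname{cost}(x,D)\ge b$, there is no border move. By Lemma 2.1, the structure is an equilibrium. This also holds if it is the grand coalition.

By the second part of Observation 2.4, every coalition satisfies $Q(C)\le\operatorname{SC}(C)^2$. So the social optimum has $\sum Q\le\eta^2$, and our structure has $\sum Q\le\eta^2+(k-1)F\le kF$. Observation 2.4 and the Cauchy–Schwarz inequality give
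$$\operatorname{SC}\le2\sqrt{nkF}=10n^2\sqrt k\,\eta.\qquad\square$$

**Proof of Lemma 3.8 for UIS.** We distinguish two cases.

*Case 1: $\operatorname{OPT}\ge1/3$.* Among the sorted structures, minimize $\Phi$ plus $2H_n$ times the number of coalitions. By Lemma 2.3, the minimizer has no border move. It has no singleton either, because merging a singleton into an adjacent coalition raises $\Phi$ by at most $H_n+\ln(n-1)<2H_n$. So it is an equilibrium by Lemma 2.1.

Comparing it with the structure from Lemma 2.5 gives $\Phi\le15H_n\operatorname{OPT}+2H_n(k-1)$. Hence
$$\operatorname{SC}\le30H_n\operatorname{OPT}+4H_n(k-1)\le(12k+18)H_n\operatorname{OPT}.$$

*Case 2: $\operatorname{OPT}<1/3$.* By Lemmas 2.5 and 2.3, some sorted structure has $\Phi\le3H_n\operatorname{OPT}<H_n$. Among the sorted structures with $\Phi\le3H_n\operatorname{OPT}$, choose one with the fewest singletons. We show that it has none.

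A *run* is a maximal interval of agents in which consecutive agents are friends. Since $\Phi<\omega_1$, each of our coalitions lies in a run. Each coalition of an optimum also lies in a run, because an optimum has no far agent.

Suppose a run $K$ contains a singleton. If $K$ contains another coalition whose size is not $2$, take one with only pairs between it and the singleton. The singleton, these pairs, and the nearest member of that coalition form an interval of even size. Regroup this interval into consecutive pairs. This raises neither $\Phi$ nor the number of coalitions, and it reduces the number of singletons, a contradiction.

So $K$ consists of one singleton and some pairs. Number its agents $1,\dots,2s+1$. If agents $2i-1$ and $2i+1$ are friends for some $i$, regroup $K$ into the triple $\{2i-1,2i,2i+1\}$ and consecutive pairs. This gives the same contradiction. Hence the odd-numbered agents are pairwise enemies.

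These agents form a strict majority of $K$. So some optimal coalition inside $K$, of size $m\ge2$, contains $h>m/2$ of them. Then $h\ge2$ and $m-1\le2h-2$. The social cost of this coalition is at least
$$\frac{h(h-1)}{m-1}\ge\frac h2\ge1,$$
which contradicts $\operatorname{OPT}<1/3$. Thus the chosen structure has no singleton.

Finally, make border moves until none is left. Throughout, $\Phi<H_n$. So a coalition of size $2$ always consists of friends, who pay $0$ and do not leave, and no singleton ever arises. By Lemmas 2.1 and 2.3, we reach an equilibrium of cost at most $2\Phi\le6H_n\operatorname{OPT}$. $\square$
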